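# Privacy for a Constant Number of Observations: Simulating Bounded Sample Means to Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many extra observations a differentially private mechanism needs in order to reproduce the sampling distribution of a non-private statistic. Consider bounded vectors in fixed dimension whose law has a convolution power with a density component. For every $\varepsilon>0$ and integer $s\ge1$, there is a constant $k$ such that a pure $\varepsilon$-private function of $n+k$ observations is within $O(n^{-s-1})$, in total variation, of the raw sum of $n$ observations. Every confidence set computed from such a sum can thus be privatized with its coverage and length distribution unchanged to that order.

A moment problem gives the exact threshold in $(\varepsilon,k)$. On the other side of it, no mechanism attains error $n^{-s-\eta}$, for any $\eta>0$, uniformly near a distribution of full support. As $\varepsilon\to0$ and then $s\to\infty$, the threshold is $k=(4+o(1))s\Lambda^2/\varepsilon^2$, where $\Lambda$ is the Mahalanobis diameter of the data domain.

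A resampling algorithm extends the upper bound, in Kolmogorov distance and without the sharp constant, to symmetric, nondegenerate scalar statistics with suitably bounded first and second differences and an Edgeworth expansion.

## 1 Introduction

Classical statistics supplies confidence sets that are far more accurate than the normal approximation. Their accuracy rests on fine properties of a sampling distribution, and the noise required for differential privacy [6] disturbs those properties. Chadha, Duchi and Kuditipudi [3] set out to recover the higher-order accuracy of the bootstrap by estimating the sampling distribution privately.

We study a stronger goal, which is to release a private statistic that *has* the non-private sampling distribution. Any classical procedure can be run on such a release without modification, and its guarantees carry over.

With the same number of observations, this is impossible beyond order $1/n$. We show that for bounded, suitably continuous data, a constant number of extra observations gives any polynomial order. The mechanism adds noise that imitates the removal of $k$ random data points. Removing those points leaves an ordinary sample of size $n$, so a good imitation leaves almost no trace.

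We also show that no mechanism, additive or otherwise, achieves a better exponent. For example, take data near the uniform distribution on $[0,1]$ and $\varepsilon=1$. With 23 extra observations the best possible error is $n^{-1+o(1)}$. With 24 it is $O(n^{-2})$.

### 1.1 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact, let $X_1,X_2,\dots$ be i.i.d. from a distribution $P$ on $\mathcal X$, and put $S_n=X_1+\dots+X_n$. The $X_i$ may be feature vectors, such as the first $d$ powers of a bounded scalar. Orders of magnitude refer to $n\to\infty$ with $d,k,s,\varepsilon$ fixed. We write $d_{\rm TV}$ for total variation distance and $d_{\rm K}$ for the largest difference between two CDFs.

Call $P$ *spread out* if some convolution power has a nonzero absolutely continuous component. Equivalently, for some integer $r$ and some $c>0$,

$$P^{*r}\ \ge\ c\cdot\text{Lebesgue measure on some ball of radius } c. \tag{1}$$

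For the equivalence, note that the convolution of two bounded integrable functions is continuous. We assume that $\mathcal X$ carries at least one spread-out distribution.

**Definition 1.1.** A mechanism $M$ is *$(\varepsilon,\delta)$-private* if $\mathbb P(M(x)\in O)\le e^\varepsilon\,\mathbb P(M(x')\in O)+\delta$ for all measurable $O$ and all datasets $x,x'$ differing in one entry. It is *$\varepsilon$-private* if this holds with $\delta=0$.

**Definition 1.2.** A distribution $Q$ on $\mathbb R^d$ is an *$\varepsilon$-noise* if $Q(A+x-x')\le e^\varepsilon Q(A)$ for all Borel $A$ and all $x,x'\in\mathcal X$. For $s\ge1$ and $k\ge0$, the *critical privacy level* is

$$\varepsilon_s(P,k)=\inf\{\varepsilon:\ \text{some $\varepsilon$-noise has the same moments as } S_k \text{ up to order } 2s\}.$$

Here the noise must have finite moments of order $2s+2$, and $\inf\emptyset=\infty$. We set $\varepsilon_0(P,k)=0$.

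Subtracting an $\varepsilon$-noise from a sum is an $\varepsilon$-private mechanism. Translates and mixtures of $\varepsilon$-noises are $\varepsilon$-noises. The level $\varepsilon_s(P,k)$ is therefore nonincreasing in $k$, and it is nondecreasing in $s$.

If $P$ has nonsingular covariance $\Sigma$, as every spread-out $P$ does, define

$$\Lambda(P)=\max_{x,x'\in\mathcal X}\|\Sigma^{-1/2}(x-x')\|.$$

### 1.2 Related work

Smith [19] showed that many asymptotically normal estimators have private versions with the same limit law. Our upper bounds are higher-order versions of that statement for a narrower class of estimators. Karwa and Vadhan [11] give finite-sample private intervals for a Gaussian mean. Chen, Pasupathy and Awan [5] give private tests that are efficient to first order.

The paper [3] informally states an $O_P(1/(\varepsilon n))$ bound for estimating the CDF of the studentized mean at a point. Its sequel [4] proves coverage error $\tilde O(n^{-1/2})$ and leaves higher-order accuracy open. The resampling methods of Shoham et al. [18] and Pandey et al. [15] handle non-Gaussian limits, with asymptotic coverage guarantees that treat the privacy noise as negligible.

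Our formulation is close to private sampling [16] and to the asymptotically efficient synthetic data of Awan and Cai [1]. The closest idea we know is in Ghazi et al. [8], who sample from a Gaussian by letting Gaussian privacy noise supply part of the target variance. We are not aware of an earlier nonparametric simulation to arbitrary order, or of an exact threshold for one.

Measuring a loss in additional observations goes back to Hodges and Lehmann [10] and Le Cam [12]. Geng and Viswanath [7] found the scalar additive noise of least variance, which solves the first case of our moment problem. The proofs use the classical splitting method for limit theorems in total variation (see [2]) and the restricted-range principle for weighted polynomials [13]. Algorithm 2 combines the jackknife histogram [21] with extrapolated higher-order kernels [17].

## 2 Main Results

First consider releasing $S_n$ plus Laplace noise. The noise has mean zero, and Lemma 2 below shows that the error in total variation is $O(1/n)$. To do better, one would have to cancel its variance as well.

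Extra observations make this possible. If $Y$ is the sum of $k$ points chosen without replacement from $X_{1:n+k}$, then $S_{n+k}-Y$ has exactly the law of $S_n$. This release is not private. Algorithm 1 replaces $Y$ by a private noise with the same conditional moments.

Let $\mu(y)$ list the monomials in $y$ of degrees $1$ through $2s+1$. Before seeing the data, we fix a compact convex set $\mathcal C$ of moment vectors, noises $Q_1,\dots,Q_A$, and smooth positive weights $\pi_a$. They are chosen so that the mixture $\sum_a\pi_a(m)Q_a$ has moment vector $m$ for every $m\in\mathcal C$. Appendix A constructs them.

> **Algorithm 1: Imitated deletion**
>
> **Input:** data $X_{1:n+k}$. **Output:** a private substitute $\tilde S_n$ for $S_n$.
>
> 1. Let $\hat m$ be the average of $\mu(\sum_{i\in R}X_i)$ over all $k$-element sets $R\subset[n+k]$.
> 2. Let $\bar m$ be the Euclidean projection of $\hat m$ onto $\mathcal C$.
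> 3. Draw $a$ with probability $\pi_a(\bar m)$, and then draw $W\sim Q_a$.
> 4. Return $\tilde S_n=S_{n+k}-W$.

The vector $\hat m$ is a polynomial in the sample moments up to order $2s+1$, so it can be computed in linear time.

### 2.1 Upper and lower bounds for simulating sums

**Theorem 1.** *Fix $s,k\ge1$ and $\varepsilon>0$. Let $\mathcal P$ be a class of distributions on $\mathcal X$ with $\sup_{P\in\mathcal P}\varepsilon_s(P,k)<\varepsilon$. Algorithm 1 can be instantiated so that it is $\varepsilon$-private on all of $\mathcal X^{n+k}$ for all large $n$, and*

$$d_{\rm TV}(\tilde S_n,S_n)=O(n^{-s-1})$$

*for every spread-out $P\in\mathcal P$. The bound is uniform over the members of $\mathcal P$ that satisfy (1) with given $r$ and $c$.*

The converse applies to every mechanism. It holds in the weaker Kolmogorov distance, and within the exponential family $dP_h\propto e^{\langle h,x\rangle}dP$.

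**Theorem 2.** *Let $P$ be spread out with support $\mathcal X$. Fix $s\ge1$, $k\ge0$ and $0<\varepsilon<\varepsilon_s(P,k)$. Let $M_n:\mathcal X^{n+k}\to\mathbb R^d$ be $(\varepsilon,\delta_n)$-private, where $\delta_n=o(n^{-(d+2s+3)})$. Then for every $\eta>0$ and all large $n$,*

$$\sup_{\|h\|_\infty\le n^{-1/2}}d_{\rm K}\big(M_n(X_{1:n+k}),S_n\big)\ \ge\ n^{-s-\eta},$$

*where both laws are computed under $P_h$.*

Since $\varepsilon_1(P,0)=\infty$, the exponent of the Laplace mechanism cannot be improved without extra observations. The next result says how many are needed for each further order.

**Theorem 3.** *Let $P$ have nonsingular covariance, and let $s,k\ge1$. Then $\varepsilon_s(P,k)\ge2s\log(1+1/k)$. Moreover, there are constants $C_d$ and $K_{s,d}$ such that, whenever $k\ge K_{s,d}\Lambda(P)^2$,*

$$\left|\frac{\sqrt k\,\varepsilon_s(P,k)}{\Lambda(P)}-2\sqrt s\right|\le C_d\sqrt{\log(2s)}.$$

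In particular, as $\varepsilon\to0$ and then $s\to\infty$, the least $k$ with $\varepsilon_s(P,k)<\varepsilon$ is

$$k=(4+o(1))\,\frac{s\,\Lambda(P)^2}{\varepsilon^2}.$$

For $\mathcal X=[0,1]$, the first threshold is explicit at every $\varepsilon$. Geng and Viswanath [7] prove that the least second moment of an $\varepsilon$-noise is

$$V(\varepsilon)=\frac{e^{-\varepsilon}+\big(e^{-\varepsilon}(1+e^{-\varepsilon})/2\big)^{2/3}}{(1-e^{-\varepsilon})^2},$$

attained by a symmetric density with exponential tails. Translation and convolution with a Gaussian give any mean and any larger variance. Thus $\varepsilon_1(P,k)$ solves $V(\varepsilon)=k\operatorname{Var}(X_1)$. The example in the introduction follows from $12V(1)\approx23.02$.

### 2.2 From sums to confidence sets

Post-processing preserves privacy and cannot increase total variation. Theorems 1 and 3 therefore give the following.

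**Corollary 1.** *Fix $s\ge1$, $0<\varepsilon\le1$ and $\bar\Lambda<\infty$. Take $k=\lceil K'_{s,d}\bar\Lambda^2/\varepsilon^2\rceil$ for a suitable constant $K'_{s,d}$. Let $C_n$ be any procedure, possibly randomized, that takes $S_n$ as input. Then $C_n(\tilde S_n)$ is $\varepsilon$-private for all large $n$. For every spread-out $P$ with $\Lambda(P)\le\bar\Lambda$,*

$$d_{\rm TV}\big(C_n(\tilde S_n),C_n(S_n)\big)=O(n^{-s-1}),$$

*with a constant that does not depend on $C_n$.*

For a confidence set, this preserves the coverage probability, the distribution of the length, and the probability of covering each false value. One release serves any number of procedures.

As an example, let $Z$ be a bounded scalar with a density component. The vector $(Z,Z^2,\dots,Z^d)$ is spread out, because the map from $d$ points to their first $d$ power sums has nonzero Jacobian almost everywhere. Inverting Edgeworth expansions gives intervals for $\mathbb EZ$ that use finitely many sample moments and have coverage error of any prescribed polynomial order [9, 20]. Corollary 1 makes them private. For such data, this answers the question left open in [4].

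In an exponential family the sum is sufficient, so we also obtain the optimal error exponent for private synthetic samples.

**Corollary 2.** *Let $P$ be spread out with support $\mathcal X$, and suppose $\varepsilon_s(P,k)<\varepsilon<\varepsilon_{s+1}(P,k)$ for some $s\ge0$. For every sufficiently small $h_0>0$,*

$$\inf_M\ \sup_{\|h\|\le h_0}d_{\rm TV}\big(M(X_{1:n+k}),X_{1:n}\big)=n^{-(s+1)+o(1)},$$

*where the data are drawn from $P_h$ and the infimum is over $\varepsilon$-private mechanisms.*

We now turn to statistics that need not be functions of finitely many means. Let $T_n$ be a real-valued, symmetric statistic of $n$ observations from an arbitrary space. It may be an estimator of $\theta(P)$ or a confidence limit. Write $J_n(t,P)=\mathbb P(\sqrt n(T_n-\theta(P))\le t)$, and assume the following for known $\Delta,\sigma>0$.

- **(A1)** Replacing one observation changes $T_n$ by at most $\Delta/n$.
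- **(A2)** Mixed second differences of $T_n$, formed by replacing two distinct observations, are $O(n^{-2})$ uniformly over datasets.
- **(A3)** For large $n$, $\;n^2\,\mathbb E\operatorname{Var}(T_n\mid X_{2:n})\ge\sigma^2$.
- **(A4)** $J_n(\cdot,P)$ is uniformly within $O(n^{-s-1})$ of a smooth function whose derivative of order $2s+2$ is bounded uniformly in $n$.

Conditions (A1)–(A3) hold for nondegenerate U-statistics with bounded kernels, and for $C^2$ functions of bounded means with nonzero asymptotic variance. An Edgeworth expansion with remainder $O(n^{-s-1})$ implies (A4).

Put $L=2s+1$ and define a signed combination of Laplace densities,

$$\kappa(y)=\sum_{l=1}^L\Big(\prod_{i\le L,\ i\ne l}\frac{l^2}{l^2-i^2}\Big)\frac l2e^{-l|y|}.$$

It integrates to one, and its moments of orders $1$ through $2L-1$ vanish. It cannot be sampled, because it takes negative values. However, the randomness from replacing $k$ observations smooths it into a positive density.

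> **Algorithm 2: Resampling with signed noise**
>
> **Input:** data $X_{1:n+k}$, bandwidth $b$, constant $c$. **Output:** a private substitute $\tilde T_n$ for $T_n$.
>
> 1. For $i=1,\dots,B$, where $B=\lceil\log^2n\rceil$, do the following. Copy $X_{1:n}$. For $l=1,\dots,k$, overwrite an independent uniformly random position of the copy with $X_{n+l}$. Let $T_i^*$ be the value of $T_n$ on the result.
> 2. Return one draw from the density proportional to
> $$\max\Big\{\sum_i\kappa\big((w-T_i^*)/b\big),\ \ c\sum_ie^{-|w-T_i^*|/b}\Big\}.$$

**Theorem 4.** *For each $s\ge1$ there are positive constants $c,C_1,C_2$, depending only on $s$, with the following property. Let $0<\varepsilon\le1$, $b=C_1\Delta/(n\varepsilon)$ and $k=\lceil C_2\Delta^2/(\sigma^2\varepsilon^2)\rceil$. Under (A1), Algorithm 2 is $\varepsilon$-private for every $n\ge2$. Under (A1)–(A4),*

$$\sup_t\big|\mathbb P\big(\sqrt n(\tilde T_n-\theta(P))\le t\big)-J_n(t,P)\big|=O(n^{-s-1}).$$

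If both endpoints of an interval satisfy these conditions, we can apply the algorithm to each with budget $\varepsilon/2$. Both one-sided error probabilities are then preserved up to $O(n^{-s-1})$.

**Scope.** The lower bound concerns reproducing a sampling distribution, and accurate coverage alone may cost fewer observations. We do not settle the boundary case $\varepsilon=\varepsilon_s(P,k)$. Theorems 1 and 2 do not cover lattice or unbounded data.

## A Proof of Theorem 1

Throughout the appendices, $N=n+k$, and $C$ denotes a constant independent of $n$ that may change between lines.

For $j\in\{2s,2s+1\}$, let $m(Q)=(\int w^\alpha dQ)_{1\le|\alpha|\le j}$. Let $\mathcal M_j(\varepsilon)$ be the set of these vectors over all $\varepsilon$-noises with finite moments of order $2s+2$. This set is convex.

Fix smooth functions $\phi_\alpha$, supported in the unit ball, with $\int\phi_\alpha(w)w^\beta dw=1\{\alpha=\beta\}$ for $0\le|\alpha|,|\beta|\le j$. They exist because monomials are linearly independent on the ball.

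**Lemma 1.** *If $\varepsilon<\varepsilon'$, the closure of $\mathcal M_j(\varepsilon)$ lies in the interior of $\mathcal M_j(\varepsilon')$.*

*Proof.* Fix $m$ in the closure, and write $\mathbb B_\rho$ for the centered ball of radius $\rho$. Since $j\ge2$, there is a $\rho$ such that every $\varepsilon$-noise $Q$ with $\|m(Q)-m\|\le1$ has $Q(\mathbb B_\rho)\ge1/2$.

By (1), some sumset of $\mathcal X$ contains a ball. Hence, for some $l$, every $u\in\mathbb B_{\rho+1}$ is a sum of $l$ elements of $\mathcal X-\mathcal X$. For Borel $A\subset\mathbb B_1$, Fubini's theorem gives

$$\operatorname{vol}(\mathbb B_{\rho+1})\,e^{l\varepsilon}Q(A)\ \ge\int_{\mathbb B_{\rho+1}}Q(A+u)\,du\ \ge\ \tfrac12\operatorname{vol}(A).$$

So all these noises dominate a fixed multiple of Lebesgue measure on $\mathbb B_1$. The measure

$$Q'=Q+\sum_{1\le|\alpha|\le j}\big(m'_\alpha-m_\alpha(Q)\big)\phi_\alpha(w)\,dw \tag{2}$$

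has mass one and moment vector $m'$. It lies between $(1-t)Q$ and $(1+t)Q$, where $t=C\|m'-m(Q)\|$. It is therefore an $\varepsilon'$-noise whenever $m'$ and $m(Q)$ are close enough to $m$. ∎

**Lemma 2.** *Let $P$ satisfy (1), and let $j\ge1$. If a signed measure $\nu$ annihilates all polynomials of degree at most $j$, then*

$$\|P^{*n}*\nu\|_1\le Cn^{-(j+1)/2}\int(1+\|w\|^{j+1})\,d|\nu|,$$

*where $\|\cdot\|_1$ is the total variation norm and $C$ depends only on $r,c,d,j$.*

*Proof.* Write $P^{*r}=p\beta+(1-p)\beta'$, where $p>0$, $\beta'$ is a distribution, and the density $\beta$ is the square of a smooth compactly supported function. Then $\beta$ has finite Fisher information.

Split the sum into blocks of size $r$, and take $l=\lfloor c'n\rfloor$ with $c'$ small. Except with exponentially small probability, at least $(j+1)l$ blocks use $\beta$. Hence

$$P^{*n}=f*H+H',\qquad f=\beta^{*(j+1)l},$$

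where $H$ and $H'$ are nonnegative measures, $\|H\|_1\le1$, and $\|H'\|_1$ is exponentially small.

The score of a sum of $l$ draws from $\beta$ is the conditional expectation, given the sum, of the average of their scores. Thus $\|\partial_i\beta^{*l}\|_1\le Cl^{-1/2}$. Placing one derivative on each of $j+1$ factors gives $\|\partial^\alpha f\|_1\le Cn^{-(j+1)/2}$ for $|\alpha|=j+1$.

Finally, expand $f(\cdot-w)$ to degree $j$ in $w$ and integrate against $\nu$. The polynomial terms vanish, and the remainder has $L^1$ norm at most $Cn^{-(j+1)/2}\|w\|^{j+1}$. ∎

*Proof of Theorem 1.* Put $j=2s+1$, and choose $\sup_{\mathcal P}\varepsilon_s(P,k)<\varepsilon'<\varepsilon''<\varepsilon$.

**Matching the moments of order $2s+1$.** For $P\in\mathcal P$, let $Q$ be an $\varepsilon'$-noise matching $S_k$ up to order $2s$. The vectors $(t^\alpha)_{|\alpha|=j}$, for $t\in\mathbb R^d$, span their ambient space. Since $j$ is odd, coefficients of either sign can be absorbed into $t$. So there are $t_1,\dots,t_I$ with

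$$\mathbb ES_k^\alpha-m_\alpha(Q)=\sum_it_i^\alpha\qquad(|\alpha|=j).$$

For large $u$, the measure $(1-Iu^{-j})Q+u^{-j}\sum_iQ(\cdot-ut_i)$ is an $\varepsilon'$-noise. Its moment vector tends to $m(P^{*k})$ as $u\to\infty$. Thus $m(P^{*k})$ lies in the closure of $\mathcal M_j(\varepsilon')$.

**Construction.** The closed convex hull of $\{m(P^{*k}):P\in\mathcal P\}$ is compact. By Lemma 1, for some $\eta>0$ its closed $\eta$-neighborhood $\mathcal C$ lies in the interior of $\mathcal M_j(\varepsilon'')$. Cover $\mathcal C$ by the interiors of finitely many closed cubes contained in $\mathcal M_j(\varepsilon'')$. Let $m_1,\dots,m_A$ be their vertices, and let $Q_1,\dots,Q_A$ be corresponding $\varepsilon''$-noises.

For $m$ in the interior of $\operatorname{conv}\{m_a\}$, there is a unique $\lambda$ such that the probabilities $\pi_a(m)\propto e^{\langle\lambda,m_a\rangle}$ satisfy

$$\sum_a\pi_a(m)=1,\qquad\sum_a\pi_a(m)m_a=m. \tag{3}$$

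This is the mean parametrization of a finite minimal exponential family. The weights are positive and smooth in $m$.

**Privacy.** Changing one observation changes $\hat m$, and hence $\bar m$, by $O(1/n)$. Each $\log\pi_a$ is Lipschitz on $\mathcal C$, so the choice of $a$ is $O(1/n)$-private. Given $a$, the release is $\varepsilon''$-private. The total is at most $\varepsilon$ for large $n$.

**Accuracy.** Fix a spread-out $P\in\mathcal P$, and put $m_0=m(P^{*k})=\mathbb E\hat m$. Let $p_a$ be the Taylor polynomial of degree $j$ of $\pi_a$ at $m_0$. Then

$$|\pi_a(\bar m)-p_a(\hat m)|\le C\|\hat m-m_0\|^{j+1}.$$

This is Taylor's theorem when $\|\hat m-m_0\|\le\eta$, and it follows from boundedness otherwise. By the bounded differences inequality, the right side has expectation $O(n^{-(j+1)/2})$. We may therefore replace the weights $\pi_a(\bar m)$ by the signed weights $p_a(\hat m)$ at that cost.

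Each $p_a$ can be written uniquely as $p_a(m)=\Pi_a(m,\dots,m)$, where $\Pi_a$ is a symmetric function of $j$ vector arguments and is affine in each. The Taylor polynomials inherit the identities (3). By uniqueness,

$$\sum_a\Pi_a(z_1,\dots,z_j)=1,\qquad\sum_a\Pi_a(z_1,\dots,z_j)\,m_a=\frac1j\sum_{l=1}^jz_l. \tag{4}$$

Let $R_1,\dots,R_j$ be independent uniform $k$-subsets of $[N]$, and let $Y_l=\sum_{i\in R_l}X_i$. Define

$$\nu=\sum_a\Pi_a\big(\mu(Y_1),\dots,\mu(Y_j)\big)Q_a-\frac1j\sum_l\delta_{Y_l}.$$

Given the data, the coefficient of $Q_a$ has mean $p_a(\hat m)$. Also, $S_N-Y_l$ has the law of $S_n$. Hence, uniformly over measurable $g$ with $|g|\le1$,

$$\mathbb Eg(\tilde S_n)-\mathbb Eg(S_n)=\mathbb E\int g(S_N-w)\,\nu(dw)+O(n^{-(j+1)/2}).$$

By (4), $\nu$ annihilates all polynomials of degree at most $j$. The integral $\int(1+\|w\|^{j+1})\,d|\nu|$ is bounded by a constant.

Condition on $R_1,\dots,R_j$ and on the observations they index. This fixes $\nu$ and leaves at least $N-jk$ independent summands in $S_N$. Lemma 2, applied to the reflection of $\nu$, bounds the conditional expectation by $O(n^{-(j+1)/2})=O(n^{-s-1})$. The constants depend on $P$ only through (1). ∎

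## B Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Translating the data and the output, we may assume $\mathbb EX_1=0$. Suppose the supremum in the theorem is at most $e_n=n^{-s-\eta}$ along a subsequence, and restrict to that subsequence. Expectations are under $P$ unless marked otherwise. Put

$$M=M_n(X_{1:N}),\qquad W=S_N-M,\qquad D=(-\sqrt n,\sqrt n]^d,\qquad E=\{M\in D\}.$$

We show that, given $E$, the variable $W$ has nearly the moments of $S_k$ and is nearly an $\varepsilon$-noise.

**Step 1: the moments of $W$.** For $u\in[-1,1]^d$, let

$$F(u)=\mathbb E\big[1_Ee^{\langle u,W\rangle/\sqrt n}\big]-\mathbb E\big[1\{S_n\in D\}e^{\langle u,S_N-S_n\rangle/\sqrt n}\big].$$

With $h=u/\sqrt n$ and $g(y)=1\{y\in D\}e^{-\langle h,y\rangle}$, a change of measure gives

$$F(u)=\big(\mathbb Ee^{\langle h,X_1\rangle}\big)^N\big(\mathbb E_{P_h}g(M)-\mathbb E_{P_h}g(S_n)\big).$$

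The first factor is bounded, by Hoeffding's lemma. The function $g$ is a product of univariate functions of uniformly bounded variation. It is therefore an integral of indicators of lower orthants against a signed measure of bounded mass. Hence $|F|\le Ce_n$ on $[-1,1]^d$.

On $E$ we have $\|W\|/\sqrt n\le\|S_N\|/\sqrt n+\sqrt d$, and the right side is uniformly sub-Gaussian. So each derivative of $F$ is bounded on $[-1,1]^d$, uniformly in $n$.

Fix an integer $l>2s$ and let $t=e_n^{1/l}$. On $[-t,t]^d$, the Taylor polynomial of $F$ at zero of degree $l-1$ is bounded by $Ce_n+Ct^l\le Ce_n$. By rescaling and the equivalence of norms on polynomials of fixed degree,

$$|\partial^\alpha F(0)|\le Ce_nt^{-|\alpha|}\le Ce_n^{1-2s/l}\qquad(|\alpha|\le2s).$$

Choose $l$ so large that the right side is $o(n^{-s})$. Multiplying by $n^{|\alpha|/2}$, and using the independence of $S_n$ and $S_N-S_n$, we obtain

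$$\mathbb E[1_EW^\alpha]-\mathbb P(S_n\in D)\,\mathbb ES_k^\alpha\to0\qquad(0\le|\alpha|\le2s).$$

By the central limit theorem, $\mathbb P(S_n\in D)$ has a positive limit. The case $\alpha=0$ shows that $\mathbb P(E)$ has the same limit. Thus

$$\mathbb E[W^\alpha\mid E]\to\mathbb ES_k^\alpha\qquad(|\alpha|\le2s). \tag{5}$$

**Step 2: a smoothed version of $W$ is a noise.** Fix $\varepsilon'>\varepsilon$ and $\tau>0$, and put $\gamma=d+2s+3$. Let $\lambda_\tau$ be the density proportional to $(1+\|w\|/\tau)^{-\gamma}$. It has finite moments of order $2s+2$, and

$$\lambda_\tau(w)\le(1+\|w-w'\|/\tau)^\gamma\,\lambda_\tau(w'). \tag{6}$$

Define the density $q_n(w)=\mathbb E[\lambda_\tau(w-W)\mid E]$ and the variable $\xi(w)=1_E\lambda_\tau(w-W)$. For every dataset and every output in $D$, we have $\|W\|\le Cn$. So (6) gives the deterministic bound

$$\xi(w)\le Cn^\gamma q_n(w). \tag{7}$$

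Choose $\zeta>0$ with $\varepsilon+2\gamma\zeta/\tau<\varepsilon'$. For $x\in\mathcal X$, let $A_x$ be the ball of radius $\zeta$ about $x$. Full support and compactness give $\inf_xP(A_x)>0$. Let

$$\rho_x=\frac1{NP(A_x)}\sum_{i=1}^N1\{X_i\in A_x\}.$$

This variable is bounded. By Hoeffding's inequality, $|\rho_x-1|\le n^{-1/4}$ except with probability $e^{-\Omega(\sqrt n)}$. Together with (7), this gives

$$\frac1N\sum_i\mathbb E[\xi(w)\mid X_i\in A_x]=\mathbb E[\rho_x\xi(w)]=(1+o(1))\,\mathbb P(E)\,q_n(w), \tag{8}$$

uniformly in $x$ and $w$.

Couple a sample conditioned on $X_i\in A_x$ with one conditioned on $X_i\in A_{x'}$, so that they agree in all other entries. Their sums differ by $x'-x$, up to a vector of norm at most $2\zeta$. For each such pair, apply privacy to the function $y\mapsto1\{y\in D\}\lambda_\tau(w-S_N+y)$, with $S_N$ the sum of the first sample. Using (6) and (7) and then averaging,

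$$\mathbb E[\xi(w)\mid X_i\in A_x]\le e^{\varepsilon+2\gamma\zeta/\tau}\,\mathbb E[\xi(w+x'-x)\mid X_i\in A_{x'}]+C\delta_nn^\gamma q_n(w).$$

Average over $i$, and use (8) and $\delta_nn^\gamma\to0$. For large $n$, we get $q_n(w)\le e^{\varepsilon'}q_n(w+x'-x)$ for all $w,x,x'$. Hence $q_n$ is the density of an $\varepsilon'$-noise.

**Step 3: conclusion.** By (5), the moments of $q_n$ up to order $2s$ converge to those of $P^{*k}*\lambda_\tau$. Letting $\tau\to0$ shows that $m(P^{*k})$ lies in the closure of $\mathcal M_{2s}(\varepsilon')$. Lemma 1 then gives $\varepsilon_s(P,k)\le\varepsilon'$. Since $\varepsilon'>\varepsilon$ was arbitrary, this contradicts $\varepsilon<\varepsilon_s(P,k)$. ∎

*Proof of Corollary 2.* For the lower bound, sum the synthetic sample and apply Theorem 2 with $s+1$ in place of $s$.

For the upper bound, note that the $P_h$ with $\|h\|\le h_0$ dominate a fixed multiple of $P$. They therefore satisfy (1) with common constants. If $s\ge1$, Lemma 1 gives $\sup_{\|h\|\le h_0}\varepsilon_s(P_h,k)<\varepsilon$ for small $h_0$, so Theorem 1 applies uniformly. If $s=0$, add Laplace noise to $S_n$ and apply Lemma 2 with $j=1$.

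In either case, pass the released sum through a version of the conditional law of $X_{1:n}$ given $S_n$. That law does not depend on $h$. ∎

## C Proof of Theorem 3

We begin with a Gaussian version of the moment problem.

**Lemma 3.** *There is a positive $C^1$ density $q$ on $\mathbb R^d$, with exponential tails, that has the moments of $N(0,I)$ up to order $2s$ and satisfies*

$$\|\nabla\log q\|\le2\sqrt s+C_d\sqrt{\log(2s)}.$$

*Proof.* Let $H_\alpha$ be the Hermite polynomials orthonormal for the weight $e^{-\|w\|^2}$. We use their standard uniform bound, their derivative identity, and Mehler's formula [14]:

$$|H_\alpha(w)|\le e^{\|w\|^2/2},\qquad\partial_i\big(H_\alpha e^{-\|w\|^2}\big)=-\sqrt{2(\alpha_i+1)}\,H_{\alpha+e_i}e^{-\|w\|^2}, \tag{9}$$

$$\sum_\alpha e^{-2\tau|\alpha|}H_\alpha(w)^2=\big(\pi(1-e^{-4\tau})\big)^{-d/2}e^{(1-\tanh\tau)\|w\|^2}\qquad(\tau>0).$$

Put $r_0=2\sqrt s$. For $\|w\|\ge r_0+1$, choose $\tau$ with $\|w\|=r_0\cosh\tau$. Then $1-e^{-4\tau}\ge1/(r_0+1)$. For $|\alpha|\le2s$, Mehler's formula gives

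$$|H_\alpha(w)|\le(r_0+1)^{d/4}\exp\Big(\frac{r_0^2}2\big(\tau+e^{-\tau}\cosh\tau\big)\Big).$$

We have $\tau+e^{-\tau}\cosh\tau\le2\cosh\tau-1$. Indeed, the two sides agree at zero, and their derivatives are $2e^{-\tau}\sinh\tau$ and $2\sinh\tau$. Therefore

$$|H_\alpha(w)|\le(r_0+1)^{d/4}e^{r_0\|w\|-r_0^2/2}. \tag{10}$$

Let $a=r_0+t$ with $t\ge1$, and define

$$q_0(w)=\begin{cases}e^{-\|w\|^2/2},&\|w\|\le a,\\ e^{a^2/2-a\|w\|},&\|w\|>a.\end{cases}$$

Then $q_0\ge e^{-\|w\|^2/2}$ and $\|\nabla q_0\|\le aq_0$. For $|\alpha|\le2s$, put $c_\alpha=\int(q_0-e^{-\|w\|^2/2})H_\alpha\,dw$. By (10),

$$|c_\alpha|\le(r_0+1)^{d/4}e^{-t^2/2}\int_{\|w\|>a}e^{-t(\|w\|-a)}dw=O_d\big(a^{2d}e^{-t^2/2}\big).$$

There are at most $(2s+1)^d$ such indices. Taking $t$ to be a sufficiently large multiple of $\sqrt{\log(2s)}$, depending only on $d$, gives $\sum|c_\alpha|\le1/(2s)$.

Let $\rho=e^{-\|w\|^2}\sum_{|\alpha|\le2s}c_\alpha H_\alpha$. By orthonormality, $q_0-\rho$ and $e^{-\|w\|^2/2}$ have the same integrals against all polynomials of degree at most $2s$. By (9),

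$$|\rho|\le\frac{q_0}{2s},\qquad\|\nabla\rho\|\le\frac{\sqrt{2(2s+d)}}{2s}\,q_0.$$

Thus $q=(2\pi)^{-d/2}(q_0-\rho)$ is a positive density with the required moments, and $\|\nabla\log q\|\le a+O_d(1)$. ∎

*Proof of Theorem 3.* Suppose an $\varepsilon$-noise matches $S_k$ up to order $2s$. Then every nonnegative polynomial $p$ of degree at most $2s$ satisfies

$$\mathbb Ep(S_k+x-x')\le e^\varepsilon\,\mathbb Ep(S_k)\qquad(x,x'\in\mathcal X). \tag{11}$$

Take an affine function $\ell$ with minimum $0$ and maximum $1$ on $\mathcal X$, and put $Y=\sum_{i\le k}\ell(X_i)\in[0,k]$. By (11),

$$e^\varepsilon\,\mathbb EY^{2s}\ge\mathbb E(Y+1)^{2s}\ge(1+1/k)^{2s}\,\mathbb EY^{2s}.$$

Since $\mathbb EY^{2s}>0$, this proves the first claim.

For the second claim, put $\omega=\Lambda(P)/\sqrt k$ and $Z_k=(k\Sigma)^{-1/2}(S_k-\mathbb ES_k)$. The vector $Z_k$ has identity covariance and is a sum of independent centered vectors of norm at most $\omega$. For $\omega\le1$, its cumulants of orders $3$ through $2s$ are $O_{s,d}(\omega)$. Its moments up to order $2s$ therefore differ from those of $N(0,I)$ by $O_{s,d}(\omega)$.

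**Upper bound.** Apply the correction (2) to the density of Lemma 3, so that its moments become those of $Z_k$. If $\omega$ is small enough in terms of $s$ and $d$, the result is a positive density, and the Lipschitz constant of its logarithm grows by at most one. Its image under $w\mapsto\mathbb ES_k+(k\Sigma)^{1/2}w$ matches the moments of $S_k$. This image is an $\varepsilon$-noise with

$$\varepsilon=\omega\big(2\sqrt s+C_d\sqrt{\log(2s)}+1\big).$$

**Lower bound.** Let $Z\sim N(0,1)$, with orthonormal polynomials $h_i$ satisfying $zh_i=\sqrt{i+1}\,h_{i+1}+\sqrt i\,h_{i-1}$. Put $t=\lceil\sqrt s\rceil$ and

$$p=\frac1t\Big(\sum_{i=s-t+1}^sh_i\Big)^2.$$

Then $\mathbb Ep(Z)=1$. Gaussian integration by parts gives

$$\mathbb Ep'(Z)=\mathbb E[Zp(Z)]\ge2(1-1/t)\sqrt{s-t}\ge2\sqrt s-O(1).$$

Choose $x,x'$ attaining $\Lambda(P)$, and let $U$ be the component of $Z_k$ in the direction of $\Sigma^{-1/2}(x-x')$. By (11), any matching $\varepsilon$-noise has

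$$\varepsilon\ge\log\frac{\mathbb Ep(U+\omega)}{\mathbb Ep(U)}=\omega\,\mathbb Ep'(Z)+O_{s,d}(\omega^2).$$

For $\omega$ small enough in terms of $s$ and $d$, the right side is at least $\omega(2\sqrt s-O(1))$, with an absolute implied constant. Both bounds thus hold for $k\ge K_{s,d}\Lambda(P)^2$, after enlarging $C_d$. ∎

## D Proof of Theorem 4

By partial fractions, the Fourier transform of $\kappa$ is

$$1-\prod_{l=1}^L\frac{t^2}{l^2+t^2}.$$

This gives the stated mass and vanishing moments. Since $L$ is odd, the coefficient of $e^{-|y|}$ in $\kappa$ is positive, so $\kappa>0$ outside a bounded interval. For the same reason,

$$\int\kappa(y)\cosh(uy)\,dy=1+\prod_{l=1}^L\frac{u^2}{l^2-u^2}\ge1\qquad(|u|<1). \tag{12}$$

**Lemma 4.** *There are $c,v,\omega_0>0$, depending only on $s$, with the following property. If $Y$ is a finite sum of independent variables, each bounded in absolute value by $\omega_0$, and $\operatorname{Var}Y\ge v$, then*

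$$\mathbb E\kappa(w-Y)\ge2c\,\mathbb Ee^{-|w-Y|}\qquad\text{for all }w.$$

*Proof.* First let $Y\sim N(0,v)$, with density $\varphi_v$. Write $\kappa_+$ and $\kappa_-$ for the positive and negative parts of $\kappa$. Then $\mathbb E\kappa(w-Y)\ge\varphi_v(w)\,G_v(|w|/v)$, where

$$G_v(u)=\int\big(\kappa_+(y)e^{-y^2/(2v)}-\kappa_-(y)\big)\cosh(uy)\,dy.$$

The function $G_v(u)$ is continuous in $u$ and increasing in $v$. Its limit as $v\to\infty$ is at least one for $0\le u<1$, by (12), and is infinite for $u\ge1$. Also $G_1(u)>0$ for all large $u$, because $\kappa_-$ has bounded support and $\kappa_+$ does not. By compactness, some $v\ge1$ makes $G_v$ positive on $[0,\infty)$.

For this $v$, the ratio $\mathbb E\kappa(w-Y)/\mathbb Ee^{-|w-Y|}$ is positive and continuous, with a positive limit as $|w|\to\infty$. It is therefore at least $4c$ for some $c>0$.

Now let $Y$ be a sum as in the statement. By conditioning on surplus summands and translating $w$, we may assume that $Y$ is centered, that its variance lies in $[v,v+\omega_0^2]$, and that its summands are bounded by $2\omega_0$. As $\omega_0\to0$, any sequence of such sums converges weakly to $N(0,v)$. Moreover, $\mathbb Ee^{2|Y|}$ stays bounded, by Bernstein's inequality.

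The functions

$$y\mapsto e^{|w|}\kappa(w-y)\qquad\text{and}\qquad y\mapsto e^{|w|-|w-y|} \tag{13}$$

are locally Lipschitz. They and their almost-everywhere derivatives are bounded by $Ce^{|y|}$, uniformly in $w$. Their expectations therefore converge uniformly in $w$. The second function is at least $e^{-|y|}$, so the ratio of expectations also converges uniformly. A sufficiently small $\omega_0$ gives the claim. ∎

*Proof of Theorem 4.* Take $c,v,\omega_0$ from Lemma 4. Put $\omega=\Delta/(nb)=\varepsilon/C_1$, and take $C_1$ large enough that $\omega\le\min(\omega_0,1)$.

**Privacy.** Fix the random positions. Changing one input changes at most one entry of each resample. By (A1), each $T_i^*/b$ moves by at most $\omega$. For $|u|\le1$,

$$|\kappa(y+u)-\kappa(y)|\le C|u|e^{-|y|}.$$

So the first term of the maximum in Algorithm 2 changes by at most $C\omega/c$ times the second. The second changes by a factor of at most $e^\omega$. The maximum therefore changes by a factor of at most $e^{C'\omega}$, where $C'$ depends only on $s$. After normalization the factor is at most $e^{2C'\omega}$. Taking $C_1\ge2C'$ proves privacy.

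**The resamples have enough variance.** For a point $z$, let $d_i(z)$ be $n$ times the change in $T_n(X_{1:n})$ when $X_i$ is replaced by $z$. Let $V_z$ be the variance of $d_i(z)$ over a uniform index $i\in[n]$. By the symmetry of $T_n$,

$$\mathbb EV_z=\frac{n-1}n\,n^2\,\mathbb E\operatorname{Var}\big(T_n(X_1,z,X_{3:n})\mid X_{3:n}\big)\ge\sigma^2-O(1/n).$$

The inequality uses (A3), together with (A1) and (A2) to replace $z$ by $X_2$.

Changing $X_l$ changes $d_l(z)$ by $O(1)$ and every other $d_i(z)$ by $O(1/n)$. It therefore changes $V_z$ by $O(1/n)$. By the bounded differences inequality, $V_z\ge\sigma^2/2$ except with probability $e^{-\Omega(n)}$, uniformly in $z$. Apply this conditionally on each of $z=X_{n+1},\dots,X_{n+k}$.

Let $I_1,\dots,I_k$ be the positions used in one resample, and put

$$Y=\frac1{nb}\sum_{l=1}^kd_{I_l}(X_{n+l}).$$

Given the data, the summands are independent and bounded by $\omega$. Outside the exceptional event,

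$$\operatorname{Var}(Y\mid X_{1:N})\ge\frac{k\omega^2\sigma^2}{2\Delta^2}\ge v,$$

provided $C_2=2vC_1^2$. So Lemma 4 applies to the conditional law of $Y$.

**The first term attains the maximum.** Put $Y_i^*=(T_i^*-T_n(X_{1:n}))/b$. Both $Y$ and $Y_i^*$ lie in $[-k\omega,k\omega]$. The positions in a resample are distinct with probability $1-O(1/n)$, and in that case (A2) gives $Y_i^*=Y+O(1/n)$ for the corresponding $Y$. The two conditional laws are thus within $O(1/n)$ in Wasserstein-1 distance.

Fix $\eta>0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical law of $Y_1^*,\dots,Y_B^*$ is within $\eta$ of the conditional law of $Y$ in that distance, except with probability $e^{-\Omega(\log^2n)}$.

On $[-k\omega,k\omega]$, the functions (13) are Lipschitz uniformly in $w$, and the second is uniformly bounded below. For sufficiently small $\eta$, Lemma 4 therefore implies

$$\sum_i\kappa(w-Y_i^*)\ge c\sum_ie^{-|w-Y_i^*|}\qquad\text{for all }w.$$

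On this event, the output density is exactly $(Bb)^{-1}\sum_i\kappa((w-T_i^*)/b)$.

**Accuracy.** The last expression always has $L^1$ norm at most $\|\kappa\|_1$, and the exceptional events have probability smaller than any power of $1/n$. Each resample consists of $n$ distinct observations chosen independently of their values, so each $T_i^*$ has the law of $T_n$. Consequently, uniformly in $t$,

$$\mathbb P\big(\sqrt n(\tilde T_n-\theta(P))\le t\big)=\int J_n(t-\sqrt n\,by,P)\,\kappa(y)\,dy+O(n^{-s-1}).$$

Replace $J_n$ by the smooth function in (A4), and expand it in $y$ to degree $2s+1$. All nonconstant polynomial terms integrate to zero against $\kappa$. The remainder is $O((\sqrt n\,b)^{2s+2})=O(n^{-s-1})$. ∎
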